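# SUPPORT SEPARATION WITH CONTACT FAILS IN A SCHUR SPACE AND IN SOME $\ell_p$-SATURATED SPACES

Claude

*Autonomous unpublished manuscript*

If a Banach space is far from containing $c_0$, must any two bounded convex bodies in it, at positive distance, have a separating hyperplane that touches both? We show that the answer is negative in a strong sense. For each $1\le p<\infty$ we construct an $\ell_p$-saturated space $X_p$ whose unit ball has a continuum of isomorphic images, no two with a common nonzero support functional. The space $X_1$ embeds in a dual space with the Schur property, $X_p$ is strongly regular for $p<2$, and $X_p^*$ is separable for $p>1$. Hence separation with contact cannot be characterized by forbidding fewer than continuum many infinite-dimensional subspaces. The results are applied to attainment in surrogate reverse duality.

## 1. INTRODUCTION

Surrogate duality for reverse convex problems rests on hyperplanes which separate and support at the same time. Singer [2] studied them in normed spaces, and Tran Quoc Chien [1] in locally convex spaces. Applied to the closure of a difference of two sets, Theorem 2.1 of [1] gives the following statement.

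*If $A,B$ are nonempty bounded closed convex sets at positive distance in a real Banach space $E$ with $\dim E\ge2$, then some nonzero $\varphi\in E^*$ satisfies $\sup\varphi(A)=\inf\varphi(B)$.*

This suffices for equality of optimal values. Existence of optimal solutions requires more, and leads to the question:

*Can $\varphi$ be chosen so that the separating hyperplane meets both $A$ and $B$?*

By a *body* we mean a bounded closed convex set with nonempty interior. Two bodies are *companions* if no nonzero continuous functional attains its supremum on both. Two norms whose unit balls are companions are called *antiproximinal*. Each body has a dense set of support functionals by the Bishop–Phelps theorem [3], but Edelstein and Thompson [4] found companions in $c_0$. So the answer depends on the space.

Further examples were found in spaces of continuous and of bounded functions; see Balaganskii [5] and the survey of Cobzaş [6]. The closest earlier work is that of Borwein, Jiménez-Sevilla and Moreno [7]. They obtained companions in every space with a complemented copy of $c_0$, and antiproximinal norms if the space is also separable. They also proved that there are no antiproximinal norms in spaces with the convex point of continuity property (CPCP).

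All published examples known to me lie in spaces containing $c_0$. One might therefore expect companions to disappear under a hypothesis that excludes $c_0$ strongly. Two natural candidates are the *Schur property* (weakly convergent sequences converge in norm) and *strong regularity* (every nonempty bounded closed convex set has convex combinations of slices of arbitrarily small diameter). The latter is the standard weakening of CPCP. One might also hope that a short list of forbidden subspaces decides the question.

Our main result, Theorem 3.7, and its Corollary 3.8 refute all three expectations. There are antiproximinal norms on a strongly regular Schur space. For every $1\le p<\infty$ there are also antiproximinal norms on a space that is *$\ell_p$-saturated*, meaning that each of its infinite-dimensional closed subspaces contains a copy of $\ell_p$.

Section 2 gives a sufficient condition for companions which passes to all larger spaces. Section 3 constructs the spaces, and Section 4 returns to separation and duality. All spaces are real. Standard facts on bases, and the theorems of Schur and Pitt, can be found in [14].

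## 2. A CRITERION FOR THE EXISTENCE OF COMPANIONS

Let $E$ be a Banach space. The property we need is that any two points of a convex set can be moved in common directions without leaving the set.

**2.1. Definition.** A nonempty symmetric bounded closed convex set $K\subset E$ is *doubly flat* if there are $r>0$, a biorthogonal system $(z_j,z_j^*)_{j\ge1}$ in $E\times E^*$, and countably many infinite sets $I_n\subset\mathbb N$ with the following property. For all $x,y\in K$ there is $n$ such that

$$u\pm z_j\in K\qquad\text{whenever } j\in I_n,\ u\in K,\ \operatorname{dist}(u,\{x,y\})\le r. \tag{2.1}$$

The set $K$ need not have interior points. By the Hahn–Banach theorem, the image of a doubly flat set under an isomorphic embedding is doubly flat. The unit ball of $c_0$ is an example, with $z_j=e_j/2$, $r=1/4$ and $I_n=\{j: j\ge n\}$.

In the rest of this section $K$, $r$, $z_j$, $z_j^*$ and $I_n$ are as in the definition.

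**2.2. Lemma.** *Let $f,g\in E^*$. Let $(x_k)$ and $(y_k)$ be sequences in $K$, each of diameter at most $r$, with $f(x_k)\to\sup f(K)$ and $g(y_k)\to\sup g(K)$. Then there is $n$ such that $f(z_j)=g(z_j)=0$ for all $j\in I_n$.*

Proof. Choose $n$ for the pair $x_1,y_1$. For $j\in I_n$, (2.1) gives $f(x_k)+|f(z_j)|\le\sup f(K)$ for every $k$. Hence $f(z_j)=0$, and likewise $g(z_j)=0$. □

Put $\varepsilon=r/4$. For $\tau\in E^*$ with $|\tau|\le1/2$ on $K$ define

$$B_\tau=\operatorname{cl}\{x+\varepsilon(1+\tau(x))u : x\in K,\ \|u\|\le1\}. \tag{2.2}$$

This set is convex, because the radius $\varepsilon(1+\tau(x))$ is a positive affine function of $x\in K$. It is bounded and contains the ball of radius $\varepsilon$ about $0$, so it is a body. The body $B_0$ is symmetric.

**2.3. Lemma.** *If $f\in E^*$ attains its supremum on $B_\tau$, then $g=f+\varepsilon\|f\|\tau$ has a maximizing sequence in $K$ of diameter at most $r$.*

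Proof. By (2.2), $\sup f(B_\tau)=\sup g(K)+\varepsilon\|f\|$. Let this supremum be attained at $v$. Choose points $v_k=x_k+\varepsilon(1+\tau(x_k))u_k$ as in (2.2), with $v_k\to v$ and $\|v_k-v\|\le\varepsilon/2$. Since $f(v_k)\le g(x_k)+\varepsilon\|f\|$, we have $g(x_k)\to\sup g(K)$. Moreover $\|x_k-v\|\le2\varepsilon=r/2$ for all $k$. □

**2.4. Theorem.** *Suppose that the Banach space $E$ contains a doubly flat set.*

(a) *There are two companion bodies in $E$, one of which is symmetric.*

(b) *If $E$ is separable, there is a nuclear operator $S$ on $E$ with $\|S\|\le1/2$ such that the symmetric bodies $(I+tS)B_0$, $0\le t\le1$, are pairwise companions.*

Proof. Choose $c_j>0$ so small that $\sum_j c_j\|z_j^*\|\le1/2$ and that $\tau=\sum_jc_jz_j^*$ satisfies $|\tau|\le1/2$ on $K$.

(a) Let $f$ attain its supremum on $B_0$ and on $B_\tau$. By Lemmas 2.3 and 2.2, both $f$ and $f+\varepsilon\|f\|\tau$ vanish at some $z_j$. Since $\tau(z_j)=c_j>0$, we get $f=0$.

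(b) Let $(v_i)$ be dense in the unit ball of $E$. The sets $I_n$ are infinite, so we can choose indices $j(n,i)\in I_n$ which are distinct for distinct pairs $(n,i)$. Put $w_{j(n,i)}=v_i$, and $w_j=0$ for all other $j$. Define

$$Sx=\sum_jc_jz_j^*(x)w_j .$$

Then $S$ is nuclear and $\|S\|\le1/2$, so $I+tS$ is invertible for $0\le t\le1$.

Let $f$ attain its supremum on $(I+sS)B_0$ and on $(I+tS)B_0$, where $s\ne t$. Then $f\circ(I+sS)$ and $f\circ(I+tS)$ attain their suprema on $B_0$. By Lemmas 2.3 and 2.2 there is $n$ such that

$$f(z_j)+sc_jf(w_j)=0=f(z_j)+tc_jf(w_j)\qquad\forall j\in I_n .$$

Thus $f(w_j)=0$ for $j\in I_n$. In particular $f(v_i)=0$ for all $i$, and $f=0$. □

**2.5. Remark.** The idea of obtaining a companion as an isomorphic image of the ball comes from [4]; see also [7]. Theorem 2.4 applies to every space containing $c_0$, whether or not the copy is complemented.

## 3. THE SPACES $X_p$

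We now construct doubly flat balls in spaces very different from $c_0$. The construction uses three known ideas. The norm satisfies an implicit equation, as in Figiel and Johnson's description of Tsirelson's space [8]. Each coordinate is labelled by data on the earlier coordinates, as in the work of Bourgain and Delbaen [9]. The selection of functionals along a branch in Lemma 3.5 is modelled on Hagler's tree space [10].

Fix $1\le p<\infty$ and let $q$ be the conjugate exponent. Let $c_{00}$ be the space of finitely supported real sequences, with unit vectors $e_j$. For $F\in c_{00}$ and any real sequence $x$ write $\langle F,x\rangle=\sum_kF(k)x(k)$. Let $P_mx$ be the sequence obtained from $x$ by setting all coordinates after the $m$th equal to zero.

Put

$$D_k=2^{-k-1}\mathbb Z\cap[-4,4],\qquad D=\prod_{k\ge1}D_k,\qquad\Gamma=D\times D .$$

Each $D_k$ is finite, so $\Gamma$ is compact and metrizable. For $\gamma=(\alpha,\beta)$ and $\gamma'=(\alpha',\beta')$ in $\Gamma$, write $\gamma\equiv_m\gamma'$ if $P_m\alpha=P_m\alpha'$ and $P_m\beta=P_m\beta'$. If a sequence converges to $\gamma$, then for each $m$ its terms are eventually $\equiv_m\gamma$.

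Let $\Gamma_0$ be the countable set of finitely supported pairs in $\Gamma$. Fix *labels* $\gamma_j=(a_j,b_j)\in\Gamma_0$, $j\ge1$, such that every element of $\Gamma_0$ occurs infinitely often and

$$a_j(k)=b_j(k)=0\qquad\text{for } k\ge j. \tag{3.1}$$

To obtain them, list each element of $\Gamma_0$ infinitely often and replace the terms violating (3.1) by $(0,0)$.

**3.1. Definition.** Let $G_1,\dots,G_n$ be nonzero elements of $c_{00}$ and put $m_k=\max\operatorname{supp}G_k$. The family $(G_k)$ is *admissible* if there is $\gamma=(\alpha,\beta)\in\Gamma$ such that

(A1) $m_{k-1}<\min\operatorname{supp}G_k$ for $k\ge2$;

(A2) $\langle G_k,\alpha\rangle=\langle G_k,\beta\rangle=0$ for all $k$;

(A3) $\gamma_j\equiv_{m_{k-1}}\gamma$ whenever $k\ge2$ and $j\in\operatorname{supp}G_k$.

Every subfamily of an admissible family is admissible, with the same $\gamma$.

Let $V_0=\operatorname{co}\{\pm e_j:j\ge1\}$. Let $V_{s+1}$ be the convex hull of $V_s$ and of all elements

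$$F=\frac12\sum_{k=1}^n\lambda_kG_k,\qquad (G_k)\text{ admissible},\quad\|\lambda\|_q\le1, \tag{3.2}$$

with $G_1,\dots,G_n\in V_s$. Put $V=\bigcup_sV_s$.

The set $V$ is convex and symmetric, and by induction all coordinates of its elements lie in $[-1,1]$. We call *generators* the elements $\pm e_j$ and the elements (3.2) with all $G_k\in V$. The set $V$ is the convex hull of the generators.

For a real sequence $x$ define $\|x\|=\sup_{F\in V}\langle F,x\rangle$. Then $\|x\|_\infty\le\|x\|\le\|x\|_1$, and

$$\|x\|=\max\Big\{\|x\|_\infty,\ \frac12\sup\Big(\sum_k|\langle G_k,x\rangle|^p\Big)^{1/p}\Big\}, \tag{3.3}$$

where the supremum is over all admissible families in $V$.

Let $Y_p$ be the completion of $c_{00}$ under the Minkowski functional of $V$. Its dual is

$$\widehat X_p=\{x\in\mathbb R^{\mathbb N}:\|x\|<\infty\}.$$

We define $X_p$ to be the closure of $c_{00}$ in $\widehat X_p$.

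**3.2. Lemma.** *The ball $K=\{x\in X_p:\|x\|\le4\}$ is doubly flat.*

Proof. We first show that

$$u\in K,\quad\|u-a_j\|\le1\quad\Longrightarrow\quad u\pm e_j\in K. \tag{3.4}$$

It suffices to prove $\langle F,u\pm e_j\rangle\le4$ for each generator $F$. This is clear if $F(j)=0$. If $F$ is $e_j$ or $-e_j$, it holds because $a_j(j)=0$ gives $|u(j)|\le1$.

So let $F$ be as in (3.2), with $j\in\operatorname{supp}G_k$. For $l<k$ we have $G_l(j)=0$, and (A3) and (A2) give $\langle G_l,a_j\rangle=\langle G_l,\alpha\rangle=0$. For $l>k$, the vector $a_j\pm e_j$ vanishes on $\operatorname{supp}G_l$ by (3.1). Only the $k$th term remains, so

$$|\langle F,a_j\pm e_j\rangle|\le\tfrac12\|a_j\pm e_j\|\le\tfrac12(5+1)=3 .$$

Adding $|\langle F,u-a_j\rangle|\le1$ proves (3.4). The same argument, with $\beta$ in place of $\alpha$, proves (3.4) with $b_j$ in place of $a_j$.

Now let $x\in K$. Choose $x'\in K\cap c_{00}$ with $\|x-x'\|\le1/4$, and round each $x'(k)$ to a nearest point of $D_k$. The rounding errors add up to at most $\sum_k2^{-k-2}=1/4$. This gives a finitely supported $a\in D$ with $\|x-a\|\le1/2$. For $y\in K$ choose $b$ in the same way.

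By (3.4), condition (2.1) holds with $z_j=e_j$, $r=1/2$ and the infinite set $\{j:\gamma_j=(a,b)\}$. There are only countably many such sets, and the coordinate functionals are biorthogonal to $(e_j)$. □

It remains to determine the linear structure of $X_p$.

**3.3. Lemma.** *For all $x\in\widehat X_p$ and all $m$ we have $\|P_mx\|\le2\|x\|$. In particular $(e_j)$ is a normalized Schauder basis of $X_p$.*

Proof. Let $F$ be a generator. If $F=\pm e_j$, or if $\operatorname{supp}F\subset[1,m]$, then $\langle F,P_mx\rangle\le\|x\|$. Otherwise write $F$ as in (3.2), and let $k$ be the first index with $m_k>m$. Then

$$\langle F,P_mx\rangle=\Big\langle\frac12\sum_{l<k}\lambda_lG_l,\,x\Big\rangle+\frac{\lambda_k}2\langle G_k,P_mx\rangle\le\|x\|+\frac12\|P_mx\| .$$

Take the supremum over $F$ and use that $\|P_mx\|$ is finite. □

The next lemma says that a vector supported after $m$ is normed, up to a constant, on coordinates whose labels agree up to $m$.

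**3.4. Lemma.** *Let $x\in\widehat X_p$, $\|x\|=1$ and $P_mx=0$. Then there is $G\in V$ such that $P_mG=0$, $\langle G,x\rangle\ge1/3$, and $\gamma_i\equiv_m\gamma_j$ for all $i,j\in\operatorname{supp}G$.*

Proof. Choose a generator $F$ with $\langle F,x\rangle>5/6$. If $F=\pm e_j$, then $j>m$ and we take $G=F$.

Otherwise write $F$ as in (3.2). Since $\langle F,x\rangle\ne0$, there is a first index $k$ with $m_k>m$. Put $G=\frac12\sum_{l>k}\lambda_lG_l\in V$. The terms with $l<k$ vanish at $x$, and the $k$th term contributes at most $1/2$. Hence $\langle G,x\rangle>1/3$. By (A1) and (A3), every $j\in\operatorname{supp}G$ satisfies $j>m$ and $\gamma_j\equiv_m\gamma$. □

**3.5. Lemma.** *Let $x_n\in\widehat X_p$ satisfy $\|x_n\|=1$ and $P_{d_n}x_n=0$, where $d_n\to\infty$. Then there are $n_1<n_2<\cdots$ and an operator $U:\widehat X_p\to\ell_p$ with $\|U\|\le2$ such that*

$$|(Ux_{n_k})(k)|\ge1/63\qquad\forall k .$$

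*If all $x_n$ are finitely supported, we can also arrange that $(Ux_{n_k})(l)=0$ for $l\ne k$.*

Proof. Apply Lemma 3.4 to $x_n$ with $m=d_n$ to obtain $G_n$, and pick $j_n\in\operatorname{supp}G_n$. Let $M_n$ be an integer bounding $\operatorname{supp}G_n$ from above. In the finitely supported case let it bound $\operatorname{supp}x_n$ as well. Note that $M_n>d_n$.

By compactness we may assume that $\gamma_{j_n}$ converges to some $\gamma=(\alpha,\beta)\in\Gamma$. After passing to a further subsequence we may assume that

$$d_n\ge M_{n-1}\quad\text{and}\quad\gamma_{j_n}\equiv_{M_{n-1}}\gamma\qquad(n\ge2).$$

All labels on $\operatorname{supp}G_n$ agree up to $d_n$. Therefore

$$\gamma_j\equiv_{M_{n-1}}\gamma\qquad\forall j\in\operatorname{supp}G_n,\ n\ge2 . \tag{3.5}$$

Two homogeneous linear equations in three unknowns have a nonzero solution. So for each $k$ there are scalars with $|c_{3k-2}|+|c_{3k-1}|+|c_{3k}|=1$ such that

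$$H_k=c_{3k-2}G_{3k-2}+c_{3k-1}G_{3k-1}+c_{3k}G_{3k}$$

vanishes at $\alpha$ and at $\beta$. The $H_k$ are nonzero elements of $V$ with successive supports. By (3.5), each finite family $H_1,\dots,H_N$ is admissible. By (3.3), the formula $Ux=(\langle H_k,x\rangle)_k$ defines an operator into $\ell_p$ of norm at most $2$.

Fix $k$, and let $\delta$ be the maximum of $|\langle H_k,x_n\rangle|$ over $n\in\{3k-2,3k-1,3k\}$. We have $\langle G_i,x_n\rangle=0$ for $i<n$, $\langle G_n,x_n\rangle\ge1/3$, and $|\langle G_i,x_n\rangle|\le1$ for $i>n$. Evaluating $H_k$ at $x_{3k}$, $x_{3k-1}$ and $x_{3k-2}$ in turn gives

$$|c_{3k}|\le3\delta,\qquad|c_{3k-1}|\le3(\delta+3\delta)=12\delta,\qquad|c_{3k-2}|\le3(\delta+15\delta)=48\delta .$$

Thus $1\le63\delta$. Let $n_k$ be an index at which the maximum is attained.

In the finitely supported case, both $x_n$ and $G_n$ are supported in $(d_n,M_n]$. These intervals are disjoint, which gives the last assertion. □

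**3.6. Lemma.** *If $x_1,\dots,x_N\in c_{00}$ are nonzero and have successive supports, then*

$$\Big\|\sum_ix_i\Big\|\le4\Big(\sum_i\|x_i\|^p\Big)^{1/p}.$$

Proof. Write $\rho=(\sum_i\|x_i\|^p)^{1/p}$. We prove by induction on $s$ that $|\langle F,\sum_ix_i\rangle|\le4\rho$ for all $F\in V_s$ and all such finite sequences. For $s=0$ this is clear. For the inductive step it suffices to consider $F$ as in (3.2), with all $G_k\in V_s$.

Let $J_k$ and $R_i$ be the smallest intervals containing $\operatorname{supp}G_k$ and $\operatorname{supp}x_i$, respectively. Call $i$ *inner* if $R_i\subset J_k$ for some $k$, and *outer* otherwise. The inductive hypothesis and Hölder's inequality give

$$\Big|\Big\langle F,\sum_{i\text{ inner}}x_i\Big\rangle\Big|\le2\sum_k|\lambda_k|\Big(\sum_{i:\,R_i\subset J_k}\|x_i\|^p\Big)^{1/p}\le2\rho .$$

For outer $i$ put $L_i=\{k:J_k\cap R_i\ne\emptyset\}$. If $k\in L_i$, then $R_i$ contains an endpoint of $J_k$. Hence each $k$ belongs to at most two of the sets $L_i$. The family $(G_k)_{k\in L_i}$ is admissible, so (3.3) gives

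$$|\langle F,x_i\rangle|\le\|(\lambda_k)_{k\in L_i}\|_q\,\|x_i\| .$$

By Hölder's inequality the outer indices contribute at most $2^{1/q}\rho\le2\rho$. □

We can now prove the main result.

**3.7. Theorem.** *Let $1\le p<\infty$ and let $A$ be the unit ball of $X_p$.*

(a) *There is a nuclear operator $S$ on $X_p$ with $\|S\|\le1/2$ such that the bodies $(I+tS)A$, $0\le t\le1$, are pairwise companions. Moreover, every Banach space containing an isomorphic copy of $X_p$ has companion bodies.*

(b) *Every normalized block sequence in $X_p$ has a subsequence equivalent to the unit vector basis of $\ell_p$. In particular $X_p$ is $\ell_p$-saturated.*

(c) *The dual space $\widehat X_1$, and hence its subspace $X_1$, has the Schur property.*

(d) *If $p>1$, then $X_p^*$ is separable.*

(e) *If $p<2$, then $\widehat X_p$ and $X_p$ are strongly regular. If $1<p<2$, then $c_0$ is not isomorphic to a quotient of a subspace of $X_p$.*

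Proof. (a) Apply Lemma 3.2 and Theorem 2.4. For $E=X_p$ and $K=4A$, the body $B_0$ is a multiple of $A$.

(b) By Lemmas 3.5 and 3.6, a normalized block sequence $(x_n)$ has a subsequence such that, for all $t\in c_{00}$,

$$\frac1{126}\|t\|_p\le\Big\|\sum_kt_kx_{n_k}\Big\|\le4\|t\|_p .$$

Every infinite-dimensional closed subspace contains a sequence equivalent to a normalized block sequence. Hence it contains a copy of $\ell_p$.

For (c) and (e) we use the following consequence of Lemma 3.5.

(∗) *If $(x_n)$ is a normalized weakly null sequence in $\widehat X_p$, there is a bounded operator $U:\widehat X_p\to\ell_p$ such that $\|Ux_n\|$ does not tend to $0$.*

Indeed, $(x_n)$ tends to $0$ coordinatewise. After passing to a subsequence we may assume that $\|P_nx_n\|<2^{-n}$. Let $y_n$ be the normalization of $x_n-P_nx_n$. Then $\|x_n-y_n\|\to0$, and Lemma 3.5 applies to $(y_n)$ with $d_n=n$.

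(c) Weakly null sequences in $\ell_1$ are norm null. So, by (∗), $\widehat X_1$ contains no normalized weakly null sequence.

(d) For $p>1$, Lemma 3.6 shows that every normalized block sequence is weakly null. Thus the basis is shrinking, that is, $c_{00}$ is dense in $X_p^*$.

(e) Let $p<2$. Every operator from $\ell_2$ to $\ell_p$ is compact by Pitt's theorem. So, by (∗), the space $\widehat X_p=Y_p^*$ contains no copy of $\ell_2$. The dual of a space containing $\ell_1$ contains $L_1[0,1]$ (Pełczyński and Hagler, see [11]), and therefore contains $\ell_2$. Consequently $Y_p$ contains no copy of $\ell_1$. The dual of a space not containing $\ell_1$ is strongly regular [12, Chapter VI], and strong regularity passes to closed subspaces.

Finally let $1<p<2$. Lemma 3.3 gives $\|F\|_{X_p^*}\le\|F\|_{Y_p}\le2\|F\|_{X_p^*}$ for $F\in c_{00}$. By the proof of (d), $X_p^*$ is isomorphic to $Y_p$. If $c_0$ were a quotient of a subspace $Z$ of $X_p$, then $\ell_1$ would embed in $Z^*$, which is a quotient of $X_p^*$. By the lifting property of $\ell_1$ it would embed in $X_p^*$, and so in $Y_p$. This is a contradiction. □

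**3.8. Corollary.** *Let $\mathcal F$ be a family of infinite-dimensional Banach spaces of cardinality less than the continuum. Then there is a strongly regular Banach space with separable dual which has a pair of antiproximinal norms and contains no isomorphic copy of a member of $\mathcal F$.*

Proof. Suppose that an infinite-dimensional Banach space embeds in both $X_p$ and $X_{p'}$. By Theorem 3.7(b) it contains a copy of $\ell_p$, and this copy contains $\ell_{p'}$. Hence $p=p'$. So each member of $\mathcal F$ embeds in at most one of the spaces $X_p$, $1<p<2$, and some of these spaces contain no member of $\mathcal F$. □

## 4. AN APPLICATION TO SUPPORT SEPARATION AND SURROGATE REVERSE DUALITY

Let $A$ be the unit ball of an equivalent norm $|\cdot|$ on a Banach space $E$, and let $B$ be a body. All distances below refer to $|\cdot|$. For nonzero $d\in E^*$ put

$$\Delta_d=\{y\in E:d(y)=\sup d(B)\}.$$

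For $x\in\operatorname{int}B$, the reverse convex approximation problem and its surrogate dual have the same value:

$$\inf_{y\notin\operatorname{int}B}|x-y|=\inf_{d\ne0}\ \inf_{y\in\Delta_d}|x-y| . \tag{4.1}$$

This is a scalar instance of the strong reverse duality in [1, Section 3]. Both sides equal the largest $\rho$ with $x+\rho A\subset B$. The next theorem shows that attainment in (4.1) can fail for all $x\in\operatorname{int}B$ at once, even in a Schur space.

**4.1. Theorem.** *Suppose that $A$ and $B$ are companions. For example, let $E=X_p$, and let $A$ and $B=(I+tS)A$, $0<t\le1$, be as in Theorem 3.7(a).*

(a) *If $x+A$ and $B$ are at positive distance, there is a nonzero $\varphi\in E^*$ with $\sup\varphi(x+A)=\inf\varphi(B)$. However, no closed hyperplane separating these sets meets both of them.*

(b) *For every $x\in\operatorname{int}B$ the infimum on the left of (4.1) is unattained. For every nonzero $d$, either $\Delta_d$ misses $B$ or the inner infimum on the right is unattained.*

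(c) *No point outside $B$ has a nearest point in $B$, and no point of $E$ has a farthest point in $B$.*

Proof. (a) The space $E$ is infinite-dimensional, since it contains companions. Apply [1, Theorem 2.1] to the point $0$ and the closure of $x+A-B$ to obtain $\varphi$. If a separating hyperplane met both sets, some nonzero functional would attain its supremum on $B$ and its infimum on $A$. Since $A$ is symmetric, it would also attain its supremum on $A$, a contradiction.

(b) Suppose that the left infimum is attained at $y$, with value $\rho>0$. Then $y\in x+\rho A\subset B$, and $y$ is a boundary point of $B$. A nonzero functional supporting $B$ at $y$ attains its supremum on $x+\rho A$ at $y$, which is impossible.

If $\Delta_d$ meets $B$, then $d$ attains its supremum on $B$. If $x$ has a nearest point in $\Delta_d$, then $d$ attains its supremum on $A$, since $x\notin\Delta_d$. These cannot both hold.

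(c) Let $b\in B$ be nearest to $x\notin B$, and put $\rho=|x-b|>0$. A closed hyperplane separating $B$ from the interior of $x+\rho A$ passes through $b$. It therefore meets both $B$ and $x+\rho A$, and we get a contradiction as in (a).

If $b\in B$ is farthest from $x$ and $\rho=|x-b|$, then $\rho>0$ and $B\subset x+\rho A$. A functional norming $b-x$ attains its supremum on both sets at $b$, again a contradiction. □

**4.2. Remark.** Dual Schur spaces without the Radon–Nikodým property [10] and strongly regular spaces without CPCP [13] were known before. Failure of these properties is necessary for antiproximinal norms by [7], but does not by itself provide them. Theorem 3.7 shows that CPCP cannot be replaced in the positive theorem of [7] by strong regularity, even together with the Schur property or with separability of the dual.

We have not characterized the spaces that contain companions. Corollary 3.8 only excludes one form of such a characterization. We also do not decide whether companions can exist in a space of finite cotype.

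## REFERENCES

[1] Tran Quoc Chien: Support separation theorems and their applications to vector surrogate reverse duality. Kybernetika *28* (1992), 2, 140–154.

[2] I. Singer: Extension with larger norm and separation with double support in normed linear spaces. Bull. Austral. Math. Soc. *21* (1980), 93–105.

[3] E. Bishop and R. R. Phelps: The support functionals of a convex set. In: Proc. Sympos. Pure Math. VII, Amer. Math. Soc., Providence 1963, pp. 27–35.

[4] M. Edelstein and A. C. Thompson: Some results on nearest points and support properties of convex sets in $c_0$. Pacific J. Math. *40* (1972), 553–560.

[5] V. S. Balaganskii: Antiproximinal sets in spaces of continuous functions. Math. Notes *60* (1996), 5, 485–494.

[6] S. Cobzaş: Antiproximinal sets in Banach spaces. Acta Univ. Carolin. Math. Phys. *40* (1999), 2, 43–52.

[7] J. M. Borwein, M. Jiménez-Sevilla and J. P. Moreno: Antiproximinal norms in Banach spaces. J. Approx. Theory *114* (2002), 57–69.

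[8] T. Figiel and W. B. Johnson: A uniformly convex Banach space which contains no $\ell_p$. Compositio Math. *29* (1974), 179–190.

[9] J. Bourgain and F. Delbaen: A class of special $\mathcal L_\infty$ spaces. Acta Math. *145* (1980), 155–176.

[10] J. Hagler: A counterexample to several questions about Banach spaces. Studia Math. *60* (1977), 289–308.

[11] J. Hagler: Some more Banach spaces which contain $\ell^1$. Studia Math. *46* (1973), 35–42.

[12] N. Ghoussoub, G. Godefroy, B. Maurey and W. Schachermayer: Some topological and geometrical structures in Banach spaces. Mem. Amer. Math. Soc. *70* (1987), no. 378.

[13] N. Ghoussoub, B. Maurey and W. Schachermayer: Geometrical implications of certain infinite dimensional decompositions. Trans. Amer. Math. Soc. *317* (1990), 541–584.

[14] J. Lindenstrauss and L. Tzafriri: Classical Banach Spaces I. Sequence Spaces. Springer-Verlag, Berlin 1977.
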